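# A Topological Classification of Learnable Local Features for Graph Neural Networks with Local Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The D-L hierarchy of Li, Dong, Zhou and Rush orders graph neural networks (GNNs) by aggregation region: at level $m$, a node aggregates over its closed walks of length at most $m$. We determine which connected patterns each level can count when aggregation functions are unrestricted and nodes carry identifiers that are only locally distinct. The output must be correct for every graph and every choice of identifiers. Homomorphisms from a pattern can be counted exactly when filling its cycles of length at most $m$ makes it simply connected. Subgraphs and induced subgraphs can be counted exactly when, in addition, the diameter is at most $m$ and $m-1$ respectively. We find the optimal depth for node-level counting to within two layers. For $m\ge 3$, countability is undecidable, and the depth that level $m$ needs to match three layers of level $m+1$ has no computable bound, even among patterns for which it is finite. On graphs of bounded degree, homomorphism counts of simply connected patterns span all node functions that a level computes.

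## 1 Introduction

A GNN can be strengthened by adding layers, by enlarging its aggregation regions, or by enriching its input features. Choosing among these requires knowing what each one adds. Li et al. (2019) organized the regions into a hierarchy $D_1\subseteq L_1\subseteq D_2\subseteq\cdots$ and listed examples of features that each class can learn. Their examples, such as cliques and short cycles, fit inside one region. The harder question is which features a deep network can assemble from many overlapping regions.

We answer this question for networks with *local identifiers*, meaning input labels that differ between nearby nodes but may repeat elsewhere. Such labels let a network align overlapping regions. The obstruction that remains is a group. Attach a disc to every cycle of length at most $m$ in a connected pattern $F$, and let $\pi_m(F)$ be the fundamental group of the resulting space. Level $m$ counts homomorphisms from $F$ if and only if $\pi_m(F)$ is trivial. A diameter condition then settles subgraph and induced subgraph counting.

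This description also shows how depth trades against region size. The optimal depth is given, to within two layers, by an explicit folding procedure. From $L_1$ onward, replacing a larger region by more layers can cost more than any computable function of the pattern size. Finally, suppose that the network may depend on the graph size, or may use any input features whose validity it can check. Then the triviality of $\pi_m(F)$ is replaced by the absence of proper subgroups of finite index.

Our impossibility results also hold for networks without identifiers. Our positive results use additional input labels and unrestricted aggregation functions. They concern what a network can represent, and we make no claim about training.

## 2 Related Work

Message passing without identifiers is bounded by the 1-dimensional Weisfeiler-Lehman test (Xu et al., 2019; Morris et al., 2019). That test is characterized by universal covering trees (Angluin, 1980) and by homomorphism counts of trees (Dvořák, 2010; Dell et al., 2018). Its subgraph counting power was determined by Arvind et al. (2020) and Chen et al. (2020). Our case $m=2$ recovers the same patterns. Papp and Wattenhofer (2022) prove separations, and bounds for particular patterns, for networks that know their $k$-hop neighbourhoods. Zhang et al. (2024) classify countable patterns for several subgraph and higher-order architectures, using ear decompositions.

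With globally unique identifiers, unrestricted networks compute every local function (Loukas, 2020; Soeteman et al., 2026). Han et al. (2025) show that $d$ layers need uniqueness only up to distance $2d$, and they treat shorter ranges as a tunable parameter. Corollary 1 determines what each fixed range $m\ge2$ can count, however deep the network is.

The closest earlier work is in distributed computing. Chalopin et al. (2015) study an agent that sees port numbers and its induced 1-hop neighbourhood. It can explore a graph and halt exactly when the clique complex has a finite universal cover, and its number of moves has no computable bound. They do not consider counting, and their criterion differs from ours. Our positive result uses their idea of following labels along a contraction of a loop.

The covers we use are the local covers of Diestel et al. (2022). Our folding is modelled on Stallings (1983) and on coset enumeration. Lemma 3 adapts the cluster expansions of statistical physics (Sykes et al., 1966). Lemma 5 builds on the counting argument of Lovász (1967), and is in the spirit of its categorical extensions (Dawar et al., 2021; Reggio, 2022). The certificates in Theorem 5 follow Fraigniaud et al. (2012).

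## 3 Background

Graphs are simple and undirected. Input graphs are finite, while auxiliary graphs may be infinite with finite degrees. Fix $m\ge2$ and put $k=\lfloor m/2\rfloor$. A walk is **short** if its length is at most $m$.

The region $R_m(v)$ is the union of the short closed walks at $v$. Its nodes are those within distance $k$ of $v$. Its edges are the edges $uu'$ with $d(v,u)+1+d(v,u')\le m$. In the notation of Li et al., $R_{2k}=D_k$ and $R_{2k+1}=L_k$.

A **level-$m$ network** starts from labels $h^{(0)}_v=\lambda(v)\in\mathbb N$ and applies a fixed number $L\ge1$ of layers
$$h^{(l)}_v=\mathrm{Com}_l\Big(h_v^{(l-1)},\ \mathrm{Agg}_l\big(R_m(v),v,h^{(l-1)}\big)\Big).$$
Here $\mathrm{Agg}_l$ is any function of the isomorphism type of the rooted labelled region, and $\mathrm{Com}_l$ is arbitrary. A graph-level output is any function of the multiset of final features. The *maximal* network records the whole isomorphism type at each layer, so its features determine those of every other network of at most the same depth. The output at $v$ depends only on the labelled induced ball of radius $kL$ around $v$.

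**Definition 1.** A labelling gives *identifiers of range $\rho$* if distinct nodes at distance at most $\rho$ have different labels. Fix $\rho$ with $2\le\rho\le m$. *Level $m$ computes* a function of unlabelled graphs, or of their nodes, if one level-$m$ network outputs it on every finite graph under every choice of identifiers of range $\rho$.

All our theorems hold for every such $\rho$. Our constructions need only range $2$, and our counterexamples have range $m$.

A **pattern** is a finite connected graph $F$ with a root $x$. We write $\hom(F;G,v)$, $\mathrm{inj}(F;G,v)$ and $\mathrm{ind}(F;G,v)$ for the numbers of homomorphisms, injective homomorphisms and induced embeddings $F\to G$ that send $x$ to $v$. These are the *node counts*. Summing over $v$ gives the *graph counts* $c(F,G)$, for $c\in\{\hom,\mathrm{inj},\mathrm{ind}\}$. Up to the factor $|\mathrm{Aut}(F)|$, the last two graph counts are the numbers of subgraphs and induced subgraphs isomorphic to $F$.

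## 4 Topological Framework for Classifying Features

Regions are built from short closed walks. We use the same walks to define a group.

**Definition 2.** Two walks are *equivalent* if one can be turned into the other by inserting and deleting short closed subwalks. For a connected graph $X$, the classes of closed walks at a fixed node form a group $\pi_m(X)$. It is the fundamental group of the complex obtained by attaching a disc to each cycle of length at most $m$. We call $X$ *$m$-simply connected* if $\pi_m(X)=1$.

The 1-skeleton of the universal cover of this complex is the **universal $m$-cover** $U_m(X)$. For $m=2$ it is the usual covering tree. Section 7.1 collects the facts about coverings that we need.

**Examples.**

- The 2-simply connected graphs are the trees.
- Connected chordal graphs and planar triangulations are 3-simply connected. Rectangular grids are 4-simply connected.
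- A cycle longer than $m$ has $\pi_m=\mathbb Z$.
- The triangular lattice on an $n\times n$ torus has $\pi_m=\mathbb Z^2$ when $3\le m<n$, although every edge lies in a triangle.

### 4.1 Folding the Computation Tree

To measure depth, we need a finite version of the universal cover.

**Definition 3.** Let $T_t(X,u)$ be the tree of walks of length at most $t$ from $u$, in which each walk is adjacent to its one-step extensions. Label each walk by its last node. While two distinct nodes with the same label are at distance at most $m$, merge them and discard duplicate edges. Call the result $Z_t(X,u)$. Its labels define a homomorphism $a:Z_t(X,u)\to X$.

The *folding depth* $\tau_m(F)$ of a pattern is the least $t$ for which $a:Z_t(F,x)\to F$ is an isomorphism, or $\infty$ if there is none.

Merging never increases distances. By induction, any pair merged in one order is therefore merged in every order, so $Z_t$ is well defined. Lemma 2 shows that $\tau_m(F)$ is finite exactly when $\pi_m(F)=1$.

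## 5 Theoretical Properties

Set $\delta_{\hom}=\infty$, $\delta_{\mathrm{inj}}=m$ and $\delta_{\mathrm{ind}}=m-1$. Our main result covers every level, every pattern and all three kinds of count.

**Theorem 1.** *Let $m\ge2$, let $F$ be a pattern, and let $c\in\{\hom,\mathrm{inj},\mathrm{ind}\}$. With local identifiers as in Definition 1, the following are equivalent.*

1. *$\pi_m(F)=1$ and $\operatorname{diam}F\le\delta_c$.*
2. *Level $m$ computes the node count $c(F;G,v)$.*
3. *Level $m$ computes the graph count $c(F,G)$.*

*If these fail, then for every $L$ there are two finite graphs, with identifiers of range $m$ and different counts, on which every $L$-layer level-$m$ network produces the same multiset of features. For $c\in\{\mathrm{inj},\mathrm{ind}\}$, one of the two counts is zero.*

Thus a connected subgraph can either be counted exactly at every node, or its presence cannot even be detected.

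| Region | Group condition | Diameter for subgraphs | Diameter for induced subgraphs | Countable cycles |
|---|---|---|---|---|
| $D_1$ | $F$ is a tree | $\le2$ | $\le1$ | none |
| $L_1$ | clique complex simply connected | $\le3$ | $\le2$ | length $3$ |
| $D_k$ | $\pi_{2k}(F)=1$ | $\le2k$ | $\le2k-1$ | length $\le2k$ |
| $L_k$ | $\pi_{2k+1}(F)=1$ | $\le2k+1$ | $\le2k$ | length $\le2k+1$ |

*Table 1: Countable patterns with local identifiers. Homomorphism counts need only the group condition.*

The cycle lengths listed by Li et al. are therefore optimal. Other countable patterns extend well beyond one region. For instance, $L_1$ counts icosahedra as subgraphs, although no region below $D_3$ contains the whole icosahedron.

The next theorem gives the number of layers needed.

**Theorem 2.** *Suppose the conditions of Theorem 1 hold. The least number $L^*$ of layers with which level $m$ computes the node count satisfies*
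$$\frac{\tau_m(F)-1}{k}\ \le\ L^*\ \le\ \Big\lceil\frac{\tau_m(F)}{k}\Big\rceil+1 .$$

The proof also shows that identifiers of longer range can replace larger regions.

**Corollary 1.** *Given identifiers of range $m$, ordinary message passing (level 2) computes the same functions as level $m$. In particular, Theorem 1 applies to it. If $F$ has an edge and $\pi_m(F)=1$, it needs exactly $\tau_m(F)$ layers to compute $\hom(F;G,v)$.*

A pattern of diameter at most $m$ lies in the receptive field after a few layers. One might expect a few layers to suffice for counting it. The following theorem rules out every computable bound.

**Theorem 3.** *Fix $m\ge3$ and $c\in\{\hom,\mathrm{inj}\}$, with local identifiers as in Definition 1.*

1. *It is undecidable, given $F$, whether level $m$ computes $c(F,G)$.*
2. *For every computable $g:\mathbb N\to\mathbb N$ there is a pattern $F$ of diameter at most $m$ such that level $m+1$ computes $c(F,G)$ with three layers, and level $m$ computes it, but only with more than $g(|V(F)|)$ layers.*

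We next pass from counts to arbitrary node functions.

**Theorem 4.** *Let $m\ge2$, with local identifiers as in Definition 1.*

1. *For finite connected rooted graphs $(G,v)$ and $(H,w)$, the following are equivalent:*
   - *all node functions computed by level $m$ agree on them;*
   - *$\hom(F;G,v)=\hom(F;H,w)$ for all $m$-simply connected patterns $F$;*
   - *$U_m(G)$ and $U_m(H)$, rooted above $v$ and $w$, are isomorphic.*
2. *Fix $\Delta$. On graphs of maximum degree at most $\Delta$, level $m$ computes a real node function if and only if it is a finite linear combination of functions $\hom(F;\cdot)$ with $\pi_m(F)=1$.*

Finally, we ask whether other input features would do better. Say that a count is computed with **checkable features** if some level-$m$ network outputs a verdict and a number at each node, with two properties:

- Every finite graph has a labelling that all nodes accept.
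- Whenever all nodes accept, every number is the correct node count.

The labels may be arbitrarily long and may depend on the whole graph.

**Theorem 5.** *For $m\ge2$, a pattern $F$ and $c\in\{\hom,\mathrm{inj},\mathrm{ind}\}$, the following are equivalent.*

1. *$\pi_m(F)$ has no proper subgroup of finite index, and $\operatorname{diam}F\le\delta_c$.*
2. *For every $n$, some level-$m$ network with local identifiers computes the node count on all graphs with at most $n$ nodes.*
3. *The node count is computed at level $m$ with checkable features.*

For $m\ge3$ and $c\in\{\hom,\mathrm{inj}\}$, this class is strictly larger than that of Theorem 1. Higman (1951) gave an infinite finitely presented group with no proper subgroup of finite index, and Lemma 4 turns it into a pattern. Long cycles and the tori of Section 4 remain out of reach.

## 6 Conclusion

With local identifiers and unrestricted aggregation, one group and the diameter decide whether a level of the D-L hierarchy can count a connected pattern. The folding depth gives the number of layers, and on bounded-degree graphs the countable homomorphism patterns span all computable node features. Checkable input features extend the list of patterns only by those whose group is infinite and has no nontrivial finite quotient. For networks without identifiers our conditions remain necessary, but we do not claim that they are sufficient.

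## 7 Appendixes

### 7.1 Introduction to Coverings

Call a homomorphism **separated** if distinct nodes with the same image are at distance greater than $m$. An **$m$-covering** $p:X\to Y$ is a separated homomorphism that maps the neighbours of each node bijectively onto the neighbours of its image.

Given this bijectivity, being separated means that every lift of a short closed walk is closed. So $m$-coverings are the 1-skeleta of the covering spaces of the complex in Definition 2. We use two standard facts for connected $Y$ (Hatcher, 2002, §1.3).

**(C1)** There is a connected $m$-covering $U_m(Y)\to Y$ with $\pi_m(U_m(Y))=1$, unique up to isomorphism. Its deck group is isomorphic to $\pi_m(Y)$ and acts freely and transitively on each fibre. Each subgroup of index $d$ gives a connected $d$-sheeted $m$-covering.

**(C2)** Let $p:(X,u)\to(Y,v)$ be an $m$-covering and $\varphi:(F,x)\to(Y,v)$ a homomorphism from a connected graph. There is at most one lift $(F,x)\to(X,u)$. It exists exactly when $\varphi_*\pi_m(F,x)\subseteq p_*\pi_m(X,u)$. In particular, it exists if $\pi_m(F)=1$. It also exists if $p$ has finitely many sheets and $\pi_m(F)$ has no proper subgroup of finite index.

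An $m$-covering matches the short closed walks at $u$ bijectively with those at $p(u)$. It is injective on $R_m(u)$, whose diameter is at most $2k\le m$. It therefore maps regions isomorphically, and induction on layers gives a third fact.

**(C3)** Label $X$ by $\lambda\circ p$, where $\lambda$ labels $Y$. Then every level-$m$ network has the same output at $u$ and at $p(u)$. If $\lambda$ has range $\rho\le m$, so does $\lambda\circ p$.

A *section* of a homomorphism $a$ is a homomorphism $s$ with $a\circ s=\mathrm{id}$.

**Lemma 1.** *Let $F$ be a pattern, $Z$ a connected graph, and $a:Z\to F$ a separated homomorphism. If $a$ has a section, it is an isomorphism. If $a$ is not an isomorphism, then:*

1. *$\hom(F;Z,z)\le\hom(F;F,a(z))$ for all $z$, with strict inequality when $a(z)=x$;*
2. *if $\operatorname{diam}F\le m$, there is no injective homomorphism $F\to Z$.*

*Proof.* Since $m\ge2$, the map $a$ is injective on the neighbours of each node. If $s$ is a section, the neighbours of $s(y)$ are therefore exactly the images of the neighbours of $y$. Connectivity gives $Z=s(F)$, and $a$ is an isomorphism.

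For (1), the same injectivity shows that $\varphi:F\to Z$ is determined by $a\varphi$ and $\varphi(x)$. The identity of $F$ is not of the form $a\varphi$, because there is no section.

For (2), suppose $\varphi$ is injective. Its image has diameter at most $m$, so $a\varphi$ is injective and hence an automorphism of $F$. Then $\varphi\circ(a\varphi)^{-1}$ is a section, a contradiction. ∎

**Lemma 2.**

1. *$Z_t(X,u)$ is finite and $m$-simply connected.*
2. *If $X$ is $m$-simply connected, every rooted homomorphism $\varphi$ from a pattern $K$ to $(X,u)$ factors through $a:Z_t(X,u)\to X$ for some $t$, preserving roots.*
3. *$\tau_m(F)<\infty$ if and only if $\pi_m(F)=1$.*

*Proof.* (1) Finiteness holds because degrees are finite. Lift the quotient map $T_t\to Z_t$ to $U_m(Z_t)$, which is possible because $T_t$ is a tree. This lift descends through each successive merge. Indeed, the two nodes being merged are joined by a short walk whose image in $Z_t$ is closed, so its lift is closed. We obtain a section of $U_m(Z_t)\to Z_t$, and Lemma 1 applies.

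(2) Choose walks $P_y$ from the root of $K$ to each node $y$, using the trivial walk for the root. For every edge $yz$, the walks $\varphi(P_yz)$ and $\varphi(P_z)$ have the same ends. They are therefore related by finitely many insertions and deletions. Let $t$ bound the lengths of all walks that occur.

Consider one step between walks $ACB$ and $AB$, where $C$ is short and closed. The tree nodes $AC$ and $A$ have the same label and are at distance at most $m$, so they are merged. Their extensions by the first step of $B$ then have the same label and are at distance at most $2$, so they are merged too. Continuing along $B$ merges $ACB$ with $AB$. Hence $y\mapsto[\varphi(P_y)]$ is a rooted homomorphism $K\to Z_t$ whose composite with $a$ is $\varphi$.

(3) One direction is (1). For the other, apply (2) to the identity of $F$ and use Lemma 1. ∎

### 7.2 Proof of Theorem 1

Summation gives (2)⇒(3). We prove (1)⇒(2), and then construct the two graphs when (1) fails.

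#### 7.2.1 Both conditions hold

Let $\tau=\tau_m(F)$, which is finite by Lemma 2. The *$\lambda$-word* of a walk is its sequence of labels. Identifiers have range at least $2$, so a walk is determined by its first node and its $\lambda$-word.

The first layer computes the set $\mu(v)$ of $\lambda$-words of short closed walks at $v$. The trivial walk is included, so $\mu(v)$ determines $\lambda(v)$. These new labels have the following property.

> **(∗)** If two short walks, possibly in different graphs, have the same $\mu$-word and one is closed, then so is the other.

To see this, note that their common $\lambda$-word belongs to the $\mu$-label of both starting nodes. So a closed walk with that word starts where the second walk starts. By uniqueness, it is the second walk.

Let $\mathrm{tr}_t(v)$ be the set of $\mu$-words of walks of length at most $t$ from $v$. All walks of length at most $k$ from $v$ lie in $R_m(v)$, so one layer computes $\mathrm{tr}_{t+k}$ from $\mathrm{tr}_t$. Thus $1+\lceil\tau/k\rceil$ layers compute $\mathrm{tr}_\tau$. It suffices to show that $\mathrm{tr}_\tau(v)$ determines the count, since the last combination function can then output it.

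Suppose that $v\in G$ and $w\in H$ have $\mathrm{tr}_\tau(v)=\mathrm{tr}_\tau(w)$, and let $\varphi:(F,x)\to(G,v)$ be a homomorphism. For each $W\in T_\tau(F,x)$ there is a unique walk from $w$ with the same $\mu$-word as $\varphi(W)$. Let $\psi(W)$ be its last node. This defines a homomorphism $\psi:T_\tau\to H$ with $\mu\psi=\mu\varphi a$.

The map $\psi$ descends through each merge. The two nodes being merged are joined, in the current quotient, by a short walk $Q$ with $a(Q)$ closed. Then $\varphi a(Q)$ is closed, and (∗) shows that $\psi(Q)$ is closed. Since $Z_\tau\cong F$, we obtain
$$\psi:(F,x)\to(H,w)\qquad\text{with}\qquad\mu\psi=\mu\varphi .$$
A rooted homomorphism from $F$ is determined by the labels of its values. By symmetry, $\varphi\leftrightarrow\psi$ is therefore a bijection. This settles $c=\hom$.

If $\operatorname{diam}F\le m$, any two nodes $y,z$ are joined by a short walk. By (∗), $\varphi(y)=\varphi(z)$ if and only if $\psi(y)=\psi(z)$. This settles $c=\mathrm{inj}$.

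If $\operatorname{diam}F\le m-1$, take a walk $Q$ from $y$ to $z$ of length at most $m-1$. The nodes $\varphi(y)$ and $\varphi(z)$ are adjacent exactly when the $\lambda$-word of $\varphi(Q)$, followed by $\lambda(\varphi(y))$, belongs to $\mu(\varphi(y))$. This condition is the same for $\psi$, which settles $c=\mathrm{ind}$.

#### 7.2.2 The diameter is too large

For $c=\mathrm{inj}$, choose $y,z$ at distance $m+1$, and let $F'$ be $F$ with $y$ and $z$ identified. Form $F''$ from two copies $F_0,F_1$ of $F$ by identifying $z_0$ with $y_1$ and $z_1$ with $y_0$.

For $c=\mathrm{ind}$, choose $y,z$ at distance $m$, and let $F'=F+yz$. Form $F''$ from two copies of $F$ by adding the edges $z_0y_1$ and $z_1y_0$.

In both cases the graphs are simple, and the natural map $F''\to F'$ is two-to-one and bijective on neighbourhoods. Consider the function on $F''$ given by
$$u_i\longmapsto i(m+1)+\min\{d_F(y,u),d_F(y,z)\}\pmod{2(m+1)} .$$
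It is well defined and changes by at most one along an edge. Its values on the two nodes of a fibre differ by $m+1$. So $F''\to F'$ is separated, and is an $m$-covering.

Label $F'$ injectively and pull the labels back. By (C3), $F''$ and the disjoint union of two copies of $F'$ produce the same multiset of features. We have $c(F,F'')>0$. We also have $c(F,F')=0$, because $F'$ has too few nodes in the first case, and the same number of nodes with too many edges in the second.

#### 7.2.3 The group is nontrivial

Here $F$ may have no finite connected covering other than itself. We instead represent its universal cover exactly by a signed combination of finite graphs.

Let $p:U\to F$ be the universal $m$-covering, with deck group $\Gamma$. Label $F$ injectively and pull the labels back to $U$. Choose a node $\tilde y\in U$ above each $y\in F$.

Fix $r$. Write $[Y,y]$ for the isomorphism type of the rooted labelled ball of radius $r$ at $y$, regarded as a basis vector of a rational vector space. For finite $Y$, put $\beta(Y)=\sum_y[Y,y]$.

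**Lemma 3.** *The vector $\sum_{y\in V(F)}[U,\tilde y]$ is a finite rational linear combination of vectors $\beta(U[S])$, with $S\subseteq V(U)$ finite.*

*Proof.* Let $N_r(u)$ be the node set of the radius-$r$ ball at $u$ in $U$. Put $b(u,S)=[U[S],u]$ if $u\in S$, and $b(u,S)=0$ otherwise. For finite $A$, define
$$\gamma(u,A)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,b(u,S).$$
The vector $b(u,S)$ depends only on $S\cap N_r(u)$. So $\gamma(u,A)=0$ unless $u\in A\subseteq N_r(u)$. Möbius inversion gives $[U,u]=\sum_A\gamma(u,A)$.

The function $\gamma$ is $\Gamma$-invariant, and $\Gamma$ acts freely and transitively on each fibre. Thus $\sum_y[U,\tilde y]$ is the sum of $\gamma(u,A)$ over one representative of each orbit of pairs $(u,A)$ with $u\in A$. Only finitely many orbits contribute.

Group these orbits by the orbit of $A$, and let $\mathcal A$ be a finite set of representatives of the contributing sets. The stabilizer $\Gamma_A$ acts freely on the finite nonempty set $A$. It is therefore finite, and each of its orbits on $A$ has size $|\Gamma_A|$. Hence
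$$\sum_y[U,\tilde y]=\sum_{A\in\mathcal A}\frac1{|\Gamma_A|}\sum_{u\in A}\gamma(u,A)=\sum_{A\in\mathcal A}\frac1{|\Gamma_A|}\sum_{S\subseteq A}(-1)^{|A\setminus S|}\beta(U[S]).\qquad∎$$

Now suppose that $\pi_m(F)\ne1$ and $\operatorname{diam}F\le\delta_c$. Take $r\ge\max\{kL,|V(F)|\}$. Clearing denominators and moving negative terms across gives
$$N\sum_y[U,\tilde y]+\beta(J)=\beta(H),\tag{1}$$
where $N\ge1$, and $J$ and $H$ are finite disjoint unions of finite induced subgraphs of $U$. Let $G$ be the disjoint union of $J$ and $N$ copies of $F$. The labels of $G$ and $H$ have range $m$.

An $L$-layer output is a function of the ball type, and by (C3) it is the same at $\tilde y$ and at $y$. Equation (1) therefore shows that $G$ and $H$ produce the same multiset of features.

The node count $\hom(F;\cdot)$ is also a function of the ball type. Equation (1) and Lemma 1 give
$$\hom(F,G)-\hom(F,H)=N\sum_y\big(\hom(F;F,y)-\hom(F;U,\tilde y)\big)>0 .$$
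For $c\in\{\mathrm{inj},\mathrm{ind}\}$, Lemma 1 shows that $U$ contains no copy of $F$, so neither does $H$. The graph $G$ contains $F$ as a component. This completes the proof of Theorem 1. ∎

### 7.3 Proof of Theorem 2 and Corollary 1

The upper bound was proved in Section 7.2.1. For the lower bound, let $\omega_t(v)$ be the set of $\lambda$-words of walks of length at most $t$ from $v$.

*Claim. With identifiers of range $m$, the features of a level-$m$ network after $L$ layers are functions of $\omega_{kL+1}$.*

This is clear for the initial labels, so let $L\ge1$. We first recover the labelled region from $\omega_{k+1}(v)$. Its nodes have distinct labels. These labels, and the distances of the nodes from $v$, can be read from $\omega_k(v)$.

Every edge of the region has an end $u$ with $2d(v,u)+1\le m$. For such a node $u$ and any node $u'$ of the region,
$$d(v,u)+1+d(v,u')\le\lceil m/2\rceil+k=m .$$
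Hence a neighbour of $u$ that has the label of $u'$ must equal $u'$, and the edge $uu'$ then belongs to the region. So $\omega_{k+1}(v)$ determines all edges of the region.

For each node $u$ of the region, we read $\omega_{k(L-1)+1}(u)$ from $\omega_{kL+1}(v)$ by taking the continuations of the word of a shortest walk to $u$. By induction, this gives the previous feature of $u$. The claim follows.

Suppose now that $t=kL+1<\tau_m(F)$. Label $F$ injectively and pull the labels back along $a:Z_t(F,x)\to F$. They have range $m$, because $a$ is separated.

The two roots have the same $\omega_t$: every walk in $Z_t$ projects to $F$, and every walk of length at most $t$ from $x$ occurs in $T_t$. By the claim, the outputs at the roots agree. But $a$ is not an isomorphism, so Lemma 1 shows that the node counts differ. Thus $kL^*+1\ge\tau_m(F)$, which proves Theorem 2.

For the corollary, $t$ layers of ordinary message passing compute $\omega_t$. By the claim, ordinary message passing can therefore simulate every level-$m$ network. The converse holds because $R_2(v)$ can be recovered from $R_m(v)$.

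With identifiers of range $m$, a short walk is closed exactly when its first and last labels agree. So (∗) holds for $\lambda$-words, and the argument of Section 7.2.1 shows that $\omega_\tau(v)$ determines $\hom(F;G,v)$. Thus $\tau$ layers suffice. Conversely, induction shows that the output of $t$ ordinary layers is a function of $\omega_t$. The pair $Z_t,F$ then excludes every $t<\tau$. ∎

### 7.4 Proof of Theorem 3

**Lemma 4.** *Fix $m\ge3$. From a finite presentation of a group $\Gamma$ one can compute a pattern $F$ with*
$$\pi_m(F)\cong\Gamma,\qquad\operatorname{diam}F\le m,\qquad\tau_{m+1}(F)\le\lceil m/2\rceil+1 .$$

*Proof.* Triangulate the presentation complex, and subdivide it barycentrically $j$ times, where $m(2/3)^j<1/3$. Call the result $K$. Along an edge of $K$, each original barycentric coordinate changes by at most $(2/3)^j$. Every point has a coordinate of at least $1/3$. So every short closed walk stays in the open star of an original vertex, and is null-homotopic.

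Let $T$ be a spanning tree of $K$. We define a contractible simplicial complex $C$, triangulating each square of a product by one diagonal.

- If $m=2k$, take $T\times[0,k-1]$ and add a cone over $T\times\{k-1\}$. The root $x$ is the apex.
- If $m=2k+1$, take $T\times[0,k]$ and add the full simplex on the nodes of $T\times\{k\}$. The root $x$ is one of these *top* nodes.

Glue $C$ to $K$ along $T\times\{0\}=T$. By van Kampen's theorem, $\pi_1(K\cup C)\cong\Gamma$. Let $F$ be the 1-skeleton of $K\cup C$. Going up and then down along vertical paths shows that $\operatorname{diam}F\le m$.

All 2-cells are triangles and $m\ge3$. To prove $\pi_m(F)\cong\Gamma$, it therefore suffices to show that every short cycle is null-homotopic in $K\cup C$. There are three cases.

- The cycle lies in $C$. Then it is null-homotopic because $C$ is contractible.
- The cycle avoids the apex (for even $m$), or avoids all edges between top nodes (for odd $m$). Then vertical projection deforms it into a short closed walk of $K$.
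- Otherwise it uses an edge of $K$ outside $T$, together with the apex or an edge between top nodes. Its length is then at least $2k+1$ or $2k+2$ respectively, so it is not short.

For the last bound, let $P_y$ be the walk from $x$ down the vertical path to $y$, preceded in the odd case by one top edge if necessary. Its length is at most $\lceil m/2\rceil$. Fold $T_{\lceil m/2\rceil+1}(F,x)$ at level $m+1$. We show that $P_yz$ and $P_z$ are merged for every edge $yz$.

For even $m$, their distance in the tree is at most $2k+1=m+1$. For odd $m$, first let $y,z$ be top nodes. The distance is then at most $3$, so the two are merged. The classes of the walks $P_y$ to top nodes thus become pairwise adjacent. After this, for every edge $yz$, the distance between $P_yz$ and $P_z$ is at most $2k+2=m+1$.

Hence $y\mapsto[P_y]$ is a section, and Lemma 1 at level $m+1$ gives the bound. ∎

By the Adian-Rabin theorem, no algorithm decides whether a finite presentation defines the trivial group (Rabin, 1958). By Theorem 1, level $m$ counts the pattern of Lemma 4 exactly when $\Gamma=1$. This proves part (1).

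Regions at level $m+1$ have radius $\lceil m/2\rceil$. By Theorem 2, that level counts every pattern from Lemma 4 with three layers. Suppose part (2) fails for some computable $g$. Then, whenever $\Gamma=1$, level $m$ computes the graph count with at most $g(|V(F)|)$ layers. Given a presentation, run two searches in parallel.

- Search for $t$ such that $Z_t(F,x)\to F$ is an isomorphism.
- Search for two finite graphs with valid identifiers and different counts, on which the maximal network with $g(|V(F)|)$ layers produces the same multiset.

Each individual test is a finite computation. If $\Gamma=1$, only the first search succeeds. If $\Gamma\neq1$, only the second succeeds, by Lemma 2 and Theorem 1. This decides triviality, a contradiction. ∎

### 7.5 Proof of Theorem 4

Lovász's argument passes from homomorphisms to embeddings by taking quotients of patterns. It does not apply directly here, because a quotient of a simply connected pattern need not be simply connected. We first recover the missing counts by interpolation.

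**Lemma 5.** *Let $(X,u)$ and $(Y,v)$ be $m$-simply connected rooted graphs with finite degrees. If $\hom(F;X,u)=\hom(F;Y,v)$ for all $m$-simply connected patterns $F$, then $(X,u)\cong(Y,v)$.*

*Proof.* Fix an arbitrary pattern $K$. Let $\Phi_X$ and $\Phi_Y$ be the finite sets of rooted homomorphisms from $K$ to $X$ and to $Y$, and let $\Phi$ be their disjoint union. By Lemma 2, each $\varphi\in\Phi$ factors through a rooted homomorphism $j_\varphi:K\to Z_\varphi$, where $Z_\varphi$ is an $m$-simply connected pattern.

For $\psi\in\Phi$, let $e_\varphi(\psi)$ count the homomorphisms $\theta$ from $Z_\varphi$ to the target of $\psi$ with $\theta j_\varphi=\psi$. Put $E=\sum_{\varphi\in\Phi}e_\varphi$. Then $E(\psi)\ge e_\psi(\psi)\ge1$ for every $\psi$.

Given $\varphi_1,\dots,\varphi_s\in\Phi$ with $s\ge1$, form $P$ from disjoint copies of $Z_{\varphi_1},\dots,Z_{\varphi_s}$ by identifying $j_{\varphi_1}(y),\dots,j_{\varphi_s}(y)$ for each node $y$ of $K$. Then
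$$\hom(P;X,u)=\sum_{\psi\in\Phi_X}\prod_{i=1}^s e_{\varphi_i}(\psi),$$
and likewise for $Y$.

If $P$ has a loop, both counts are zero. Otherwise $P$ is $m$-simply connected. To see this, lift each map $Z_{\varphi_i}\to P$ to $U_m(P)$, using a common image for the root. The lifts agree on $K$ by uniqueness in (C2), so together they define a section. Lemma 1 gives $P\cong U_m(P)$.

The two counts thus agree in every case. Summing over all $s$-tuples yields
$$\sum_{\psi\in\Phi_X}E(\psi)^s=\sum_{\psi\in\Phi_Y}E(\psi)^s\qquad(s\ge1).$$
Choose a polynomial with zero constant term that equals $1$ at the finitely many values of $E$. Combining the identities with its coefficients gives $|\Phi_X|=|\Phi_Y|$.

So the homomorphism counts of *all* patterns agree. Now $\hom(K;\cdot)$ is the sum of $\mathrm{inj}(K/\sigma;\cdot)$ over the partitions $\sigma$ of $V(K)$ with loopless quotient. Induction on $|V(K)|$ shows that all injective counts agree too.

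For each $r$, the radius-$r$ balls at $u$ and $v$ therefore embed in each other as rooted subgraphs. Being finite, they are isomorphic. König's lemma assembles such isomorphisms into $(X,u)\cong(Y,v)$. ∎

Let $f$ be a node function computed with $L$ layers. Extend it to all graphs with finite degrees by evaluating it on the ball of radius $kL$. Identifiers restrict to identifiers on that ball, so the network outputs this extension under every valid labelling. By (C3), $f$ is unchanged on passing to the universal $m$-cover. By (C2), so is $\hom(F;\cdot)$ whenever $\pi_m(F)=1$.

For part (1), the first condition implies the second by Theorem 1. The second implies the third by Lemma 5. The third implies the first by the preceding paragraph.

For part (2), a linear combination is computed by running the networks from Theorem 1 in parallel. Conversely, let $f$ be computed on graphs of maximum degree at most $\Delta$. Balls and covers respect this degree bound, so the extension argument above still applies.

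Let $\Omega$ be the space of isomorphism classes of connected rooted graphs of maximum degree at most $\Delta$, where two graphs are close if they agree on a large ball. It is compact, since there are finitely many balls of each radius. The function $f$ and all functions $\hom(F;\cdot)$ are locally constant on $\Omega$.

The pairs in $\Omega^2$ on which $f$ differs form a compact set. Each such pair has non-isomorphic rooted universal $m$-covers. By Lemma 5, some $m$-simply connected pattern distinguishes the pair, and it also distinguishes all nearby pairs. By compactness, finitely many patterns $F_1,\dots,F_s$ suffice.

Thus $f$ is a function of the vector $(\hom(F_i;\cdot))_{i\le s}$. This vector takes finitely many values, so $f$ is a polynomial in its entries. A product of rooted counts is the count of the pattern obtained by identifying the roots. That pattern is $m$-simply connected, by the gluing argument of Lemma 5 with $K$ a single node. The constant $1$ is the count of the one-node pattern. Hence $f$ is a linear combination of the required form. ∎

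### 7.6 Proof of Theorem 5

Assume (1). We first show that every $m$-covering $p:X\to Y$ of finite connected graphs satisfies
$$c(F;X,u)=c(F;Y,p(u)).\tag{2}$$
By (C2), composition with $p$ is a bijection on rooted homomorphisms from $F$. If $\operatorname{diam}F\le m$, this bijection preserves injectivity in both directions, because $p$ is separated.

For induced embeddings, suppose that $d(z,z')\le m-1$ and that $p(z)$ and $p(z')$ are adjacent. The neighbour of $z$ above $p(z')$ is within distance $m$ of $z'$, so it equals $z'$. Thus induced embeddings also correspond when $\operatorname{diam}F\le m-1$. This proves equation (2).

**(1)⇒(2).** Compute $\mathrm{tr}_{n^2}$ as in Section 7.2.1. Suppose it agrees at $v\in G$ and $w\in H$, where both graphs have at most $n$ nodes. Consider the pairs $(v',w')$ with $\mu(v')=\mu(w')$, and join two pairs when both coordinates are adjacent. Let $X$ be the component of $(v,w)$.

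Each node $(v',w')$ of $X$ is reached from $(v,w)$ in fewer than $n^2$ steps. Equality of the sets $\mathrm{tr}_{n^2}$ therefore shows that the neighbours of $v'$ and of $w'$ carry the same $\mu$-labels. So both projections from $X$ are bijective on neighbourhoods. By (∗), they are $m$-coverings of the components of $v$ and $w$. Equation (2) shows that the counts at $v$ and $w$ agree. Hence $\mathrm{tr}_{n^2}$ determines the count.

**(1)⇒(3).** Let the label of $v$ encode a finite connected graph $M_v$ and a node $y_v$ of it. The node $v$ accepts if all nodes of its region name the same graph $M$, and $u\mapsto y_u$ is an isomorphism from its region onto the region of $y_v$ in $M$. It outputs $c(F;M,y_v)$.

Every graph has an accepted labelling: each node names its own component and itself. If all nodes accept, then $v\mapsto y_v$ is an $m$-covering on each component. The outputs are then correct by equation (2).

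**Failure of (1).** There is then a $d$-sheeted $m$-covering $X\to Y$ of finite connected graphs with $c(F,X)\ne d\cdot c(F,Y)$. If the diameter is too large, take $F''\to F'$ from Section 7.2.2. Otherwise take the covering of $F$ given by a proper subgroup of finite index, and apply Lemma 1.

Give $Y$ injective identifiers, or an accepted labelling, and pull the labels back to $X$. By (C3), they remain valid or accepted, and the outputs on $X$ sum to $d$ times the outputs on $Y$. The network is therefore wrong on one of the two graphs. This excludes condition (3), and it excludes condition (2) for $n=|V(X)|$. ∎
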